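\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bg}{\bm{g}}
\newcommand{\be}{\bm{e}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Branching Reweighted Method and the Complexity of Global Optimization on the Nonconvex $\ell_p$ Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many oracle calls are needed to minimize a convex function globally over the nonconvex $\ell_p$ ball, $0<p<1$. We give a deterministic method that projects onto weighted $\ell_1$ balls and branches on the weights. It returns a feasible point whose value is within $\eps$ of the global minimum, and its number of oracle calls does not depend on the dimension. A lower bound for all randomized methods shows that it is optimal for every $p$. When the radius, the Lipschitz constant and the smoothness constant equal one, the complexity is
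\[
\exp\Big(\Theta\Big(\eps^{-\frac{p}{2-p}}\,\ln\Big(1+\frac{(1-p)^2}{\eps}\Big)\Big)\Big)
\]
up to a factor polynomial in $1/\eps$. The implied constants are absolute, so the formula also describes the passage to the convex case $p=1$. The same method is optimal for nonsmooth convex objectives. Under the Gap Exponential Time Hypothesis, its exponent is also optimal for minimizing the residual norm of an explicitly given linear system.
\end{abstract}

{\small\textbf{\textit{Keywords---}} nonconvex $\ell_p$ ball, global optimization, oracle complexity, iterative reweighting, weighted $\ell_1$-ball projection}

\section{Introduction}

Norm balls are a standard means of imposing sparsity in statistics, learning and signal processing. The $\ell_1$ ball leads to a convex problem~\cite{tibshirani}. The $\ell_p$ quasi-norm with $p\in(0,1)$ is closer to a count of the nonzero components, and in experiments it recovers sparse signals from fewer measurements~\cite{chartrand,oymak,wang}. The loss in these applications is usually convex, as in least squares and logistic regression, so the difficulty lies in the feasible set.

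Wang, Yang and Jiang~\cite{wang} proposed the method IR1B for a general smooth objective on the $\ell_p$ ball. It replaces the ball by a weighted $\ell_1$ ball at each iteration, and they show that its cluster points are stationary. Related methods with stationarity guarantees appear in~\cite{yang,hybrid}, and a dual method for the projection problem is given in~\cite{won}. Stationarity says little about the objective value here. For $\frac12\|\bx-(2,3)\|_2^2$ on the unit ball, the point $(1,0)$ is a fixed point of IR1B although $(0,1)$ is better. Statistical guarantees for the $\ell_p$ ball, such as those of~\cite{raskutti}, concern the global minimizer.

Much less is known about reaching the global minimum. The analyses of projected gradient descent in~\cite{bahmani,oymak} assume an exact nonconvex projection, together with a restricted isometry or a random design. Bahmani and Raj~\cite{bahmani} also raised the question of how the cost of $\ell_p$ methods varies with $p$. For $p=0$, Axiotis and Sviridenko~\cite{axiotis} match the optimal value after relaxing the sparsity by a factor proportional to the restricted condition number, and Lin, Mirrokni and Woodruff~\cite{lin} show conditionally that no smaller power of that number suffices. Equality-constrained and penalized $\ell_p$ problems are strongly NP-hard~\cite{ge,chen}, but this does not identify the cost of a given accuracy. To our knowledge, the best general bound that keeps the constraint exact comes from searching a net of the ball. By the covering estimates used in~\cite{raskutti}, this takes $n^{O(\eps^{-2p/(2-p)})}$ evaluations of a Lipschitz function in dimension $n$.

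In this paper we show that the dimension can be removed altogether, and we find the optimal cost that remains. Our method solves convex problems over weighted $\ell_1$ balls. If the solution of one such problem is not globally near-optimal, then its averaged gradient must be large on coordinates whose weights are wrong. The method therefore tries new weights on single coordinates, with priorities proportional to the squared gradient components. Priorities that reach the same weights along different paths are added, and weights of low priority are discarded.

Several ingredients have earlier sources. The weighted $\ell_1$ balls are adapted from~\cite{wang,yang}, and the inner iteration is analyzed by the regret bound of~\cite{zinkevich}. The branching rule is related to randomized matching pursuit~\cite{elad} and to $D^2$-sampling for clustering~\cite{jaiswal}. Our sparsification lemma is a variant of Maurey's argument~\cite{pisier}. The lower bounds follow the principle of hiding a good point from the oracle~\cite{nemirovski,basu}, and the use of an $\ell_p$ term to force binary values comes from~\cite{chen}.

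Our contributions are as follows.
\begin{itemize}
\item[1.] We give a deterministic method that solves convex minimization over the $\ell_p$ ball to any global accuracy, with a number of oracle calls independent of $n$ (Theorem~\ref{thm:upper}). The output is exactly feasible, and no strong convexity or isometry condition is assumed.

\item[2.] We prove a matching lower bound for randomized methods (Theorem~\ref{thm:lower}). The two bounds determine the exponent of the high-dimensional complexity up to an absolute constant, jointly in $p$, the radius, the accuracy, and the Lipschitz and smoothness constants. With unit constants, the exponent has the following orders.
\[
\begin{array}{ll}
\text{smooth, $p$ fixed:} & \eps^{-p/(2-p)}\ln(1/\eps),\\[2pt]
\text{smooth, $1-p\le\sqrt{\eps}$:} & (1-p)^2/\eps^2,\\[2pt]
\text{nonsmooth, $p$ fixed:} & \eps^{-2p/(2-p)}.
\end{array}
\]
If the objective is not convex, the dependence on $n$ cannot be removed (Proposition~\ref{prop:nonconvex}).

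\item[3.] We show that minimizing $\|\bm A\bx-\bm d\|_2$ over the $\ell_p$ ball to normalized accuracy $\delta$ takes $2^{O(\delta^{-2p/(2-p)})}$ matrix-vector products, for every matrix. Under the Gap Exponential Time Hypothesis (Gap-ETH), the order of this exponent cannot be improved (Theorem~\ref{thm:ls}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

For $\bx\in\mathbb R^n$, let $\|\bx\|_p^p=\sum_i|x_i|^p$, $\Ical(\bx)=\{i\mid x_i\ne0\}$ and $\Acal(\bx)=\{i\mid x_i=0\}$. We write $\be$ for the vector of ones, $\be_i$ for the $i$th unit vector, $t_+=\max\{t,0\}$, and $\Pi_W$ for the Euclidean projection onto a closed convex set $W$. Throughout, $p\in(0,1)$, $r>0$ and
\[
q=1-p,\qquad \gamma=\frac{2-p}{p}>1,\qquad \alpha=1-\frac1\gamma=\frac{2q}{1+q},\qquad R=r^{1/p}.
\]
Note that $q\le\alpha\le\min\{1,2q\}$. The $\ell_p$ ball $\Omega=\{\bx\mid\|\bx\|_p^p\le r\}$ is contained in $\Bcal=\{\bx\mid\|\bx\|_1\le R\}$.

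\begin{definition}
For $G>0$ and $L\in(0,\infty]$, the class $\Fcal(G,L)$ consists of the convex functions $f:\mathbb R^n\to\mathbb R$ whose subgradients at points of $\Bcal$ have Euclidean norm at most $G$. If $L<\infty$, we also require that $f$ be differentiable with $L$-Lipschitz gradient on $\Bcal$. An \emph{oracle call} at a point of $\mathbb R^n$ returns the value and a subgradient of $f$. An \emph{$\eps$-solution} is a point $\bx\in\Omega$ with $f(\bx)\le f^*+\eps$, where $f^*=\min_\Omega f$.
\end{definition}

We always assume $0<\eps\le\frac15\min\{GR,LR^2\}$. The complexity is governed by
\begin{equation}\label{eq:Phi}
\begin{gathered}
k=\Big(\frac{LR^2}{\eps}\Big)^{1/\gamma}\in[1,\infty],\qquad Z=\Big(\frac{qGR}{\eps}\Big)^2,\\
\Phi=\sup_{1\le s\le k}\big(s\ln(Zs^{-\gamma})\big)_+,
\end{gathered}
\end{equation}
where $s$ is real. Informally, $s$ is the number of coordinates that have to be found, and $Zs^{-\gamma}$ is the number of candidates for each of them. The next lemma evaluates $\Phi$ in the two main cases. It is proved in Appendix~\ref{app}.

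\begin{lemma}\label{lem:Phi}
\begin{enumerate}
\item[(a)] We have $\Phi\le\frac{\gamma}{e}Z^{1/\gamma}=\frac{\gamma}{e}(qGR/\eps)^{2p/(2-p)}$. Equality holds if $L=\infty$ and $Z^{1/\gamma}\ge e$.
\item[(b)] If $L<\infty$ and $G\ge LR$, then $\Psi/e-1\le\Phi\le8\Psi$, where
\[
\Psi=\Big(\frac{LR^2}{\eps}\Big)^{\frac p{2-p}}\ln\Big(1+\frac{(1-p)^2G^2}{L\eps}\Big).
\]
\end{enumerate}
\end{lemma}

Replacing $f$ by $f(R\,\cdot)/(GR)$ changes $(r,G,L,\eps)$ into $(1,1,LR/G,\eps/(GR))$ and leaves $k$, $Z$ and $\Phi$ unchanged. We therefore assume
\begin{equation}\label{eq:normal}
r=R=G=1
\end{equation}
in the description of the algorithm and in its analysis, and also in the oracle lower bounds. The resulting complexity bounds are stated in the original units. Operation counts refer to exact arithmetic, with a real power counted as one operation.

\section{Algorithm description}

We consider
\begin{equation}\label{prob}\tag{$\mathscr P$}
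\min_{\bx}\ f(\bx)\qquad\text{s.t.}\quad\bx\in\Omega,
\end{equation}
with $f\in\Fcal(G,L)$, normalized as in~\eqref{eq:normal}. Set
\begin{equation}\label{eq:param}
\eta=\frac\eps9,\qquad \theta=\min\Big\{1,\Big(\frac\eta q\Big)^{\frac2{2-p}}\Big\},\qquad K=\lceil\eta^{-2}\rceil .
\end{equation}
Thus $q\theta^{1-p/2}\le\eta$ and $1/\theta\le K$.

An \emph{anchor} is a vector $\bb\in\Omega$ whose components are nonnegative integer multiples of $\theta$. It defines the weighted $\ell_1$ ball
\begin{equation}\label{eq:W}
W(\bb)=\Big\{\by\ \Big|\ \sum_{i\in\Ical(\bb)}\big(qb_i^p+pb_i^{p-1}|y_i|\big)+\sum_{i\in\Acal(\bb)}\theta^{p-1}|y_i|\le1\Big\}.
\end{equation}
On $\Ical(\bb)$ the function $t^p$ is replaced by its tangent at $b_i$, as in~\cite{wang}. On $\Acal(\bb)$ it is replaced by the line through $(0,0)$ and $(\theta,\theta^p)$. This line has no constant term, so the zero components use none of the radius, however many there are. In exchange, $W(\bb)$ need not lie in $\Omega$. We restore feasibility by the map $\sigma$ given by
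\[
\sigma(\by)_i=\operatorname{sgn}(y_i)\,\rho(y_i)^{1/p},\qquad \rho(t)=\min\{|t|^p,\theta^{p-1}|t|\}.
\]

To \emph{process} an anchor $\bb$, start from $\by^0=\bm0$ and perform the steps
\begin{equation}\label{sub}\tag{$\mathcal P_{\bb}$}
\by^{l+1}=\Pi_{W(\bb)}\big(\by^l-K^{-1/2}\bg^l\big),\qquad \bg^l\in\partial f(\by^l),\quad l=0,\dots,K-1.
\end{equation}
Let $\bar\by(\bb)$ and $\bar\bg(\bb)$ be the averages of $\by^0,\dots,\by^{K-1}$ and of $\bg^0,\dots,\bg^{K-1}$. The \emph{candidate} of $\bb$ is $\sigma(\bar\by(\bb))$. Each anchor carries a score $\mu(\bb)$, and it is processed if and only if its score reaches a threshold $\tau$. The complete method is Algorithm~\ref{alg}.

\begin{algorithm}[htbp]
\caption{Branching Reweighted $\ell_1$ Ball Algorithm (BR1B)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\eps$ and threshold $\tau\in(0,1]$.
\STATE Set $\mu(\bm0)=1$, $\mu(\bb)=0$ for all other anchors, and $t=0$.
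\WHILE{some anchor has $|\Ical(\bb)|=t$ and $\mu(\bb)\ge\tau$}
\FOR{each such anchor $\bb$}
\STATE Run~\eqref{sub}. Record the candidate of $\bb$ and its value.
\FOR{each $i\in\Acal(\bb)$ and integer $j\ge1$ with $\bb+j\theta\be_i\in\Omega$}
\STATE Add $\mu(\bb)\,\bar g_i(\bb)^2/\big(2j(j+1)\big)$ to $\mu(\bb+j\theta\be_i)$.
\ENDFOR
\ENDFOR
\STATE Set $t\gets t+1$.
\ENDWHILE
\STATE \textbf{Output:} the recorded candidate of least value.
\end{algorithmic}
\end{algorithm}

Only anchors with positive score are stored. Each projection in~\eqref{sub} takes $O(n\ln(2n))$ operations by sorting, as for the unweighted ball~\cite{duchi}. The smoothness constant is used only to choose $\tau$.

\section{Convergence analysis}

We first show that a smooth objective has a sparse near-minimizer on $\Omega$. We then check that BR1B is well defined and returns a feasible point. Finally, we prove the global guarantee.

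\subsection{Sparse near-optimal points}

The following lemma does not use convexity.

\begin{lemma}\label{lem:sparse}
Let $\nabla f$ be $L$-Lipschitz on $\Bcal$. For each integer $s\ge1$ there is $\bx\in\Omega$ with $|\Ical(\bx)|\le s$ and $f(\bx)\le f^*+Ls^{-\gamma}$.
\end{lemma}

\begin{proof}
Let $\bx^*$ solve~\eqref{prob}. After reflecting coordinates we may assume $\bx^*\ge\bm0$. Put $\xi=s^{-1/p}$ and $E=\{i\mid x_i^*<\xi\}$. Consider the polytope
\[
P=\Big\{\by\ \Big|\ y_i=x_i^*\ (i\notin E),\quad 0\le y_i\le\xi\ (i\in E),\quad \sum_{i\in E}y_i=\sum_{i\in E}x_i^*\Big\},
\]
which contains $\bx^*$. Let $\bx$ be a vertex minimizing $\langle\nabla f(\bx^*),\cdot\rangle$ over $P$.

A vertex has at most one component in $(0,\xi)$. Hence any two vertices differ by a permutation of $E$, and the concave function $\|\cdot\|_p^p$ takes the same value at all of them. This value is its minimum over $P$, so $\|\bx\|_p^p\le\|\bx^*\|_p^p\le1$. If $\bx$ had more than $s$ nonzero components, then $s$ of them would be at least $\xi$, and $\|\bx\|_p^p>s\xi^p=1$. Thus $|\Ical(\bx)|\le s$.

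Since $\sum_{i\in E}x_i^*\le\xi^{q}\|\bx^*\|_p^p\le\xi^q$, we have
\[
\|\bx-\bx^*\|_2^2\le\xi\|\bx-\bx^*\|_1\le2\xi^{1+q}=2s^{-\gamma}.
\]
The claim follows from $\langle\nabla f(\bx^*),\bx-\bx^*\rangle\le0$ and the descent lemma.
\end{proof}

\subsection{Well-posedness}

\begin{lemma}\label{lem:well}
For every anchor $\bb$ we have $\bm0\in W(\bb)\subset\Bcal$. If $\by\in W(\bb)$, then $\sigma(\by)\in\Omega$ and $f(\sigma(\by))\le f(\by)+2\eta$.
\end{lemma}

\begin{proof}
The origin satisfies~\eqref{eq:W} because $q\|\bb\|_p^p<1$. Let $\by\in W(\bb)$. By concavity, $|y_i|^p\le qb_i^p+pb_i^{p-1}|y_i|$ for $i\in\Ical(\bb)$. Therefore $\sum_i\rho(y_i)\le1$, which says that $\sigma(\by)\in\Omega$. As $\theta\le1$, we have $\rho(t)>1$ for $|t|>1$ and $\rho(t)\ge|t|$ for $|t|\le1$. Hence $\|\by\|_1\le1$.

The map $\sigma$ changes only the components with $|y_i|=z_i\theta$ and $0<z_i<1$. For these, $\rho(y_i)=z_i\theta^p$, so $\sum z_i\le\theta^{-p}$ and $|y_i-\sigma(\by)_i|=\theta z_i(1-z_i^{q/p})$. We claim that
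\[
z(1-z^{q/p})^2\le4q^2\qquad(0<z<1).
\]
This is clear for $q\ge\frac12$. For $q<\frac12$ it follows from $1-z^{q/p}\le2q\ln(1/z)$ and $z\ln^2(1/z)\le4/e^2<1$. Consequently $\|\by-\sigma(\by)\|_2^2\le4q^2\theta^{2-p}\le4\eta^2$. Since $f$ is $1$-Lipschitz on $\Bcal$, the proof is complete.
\end{proof}

In particular, all iterates lie in $\Bcal$, and $\|\bar\bg(\bb)\|_2\le1$. The next lemma compares $\bar\by(\bb)$ with points that may lie outside $W(\bb)$.

\begin{lemma}\label{lem:inner}
For every processed anchor $\bb$, every $\bu\in W(\bb)$ and every $\bx\in\mathbb R^n$,
\[
f(\bar\by(\bb))\le f(\bx)+\eta+\langle\bar\bg(\bb),\bu-\bx\rangle .
\]
\end{lemma}

\begin{proof}
The projection is nonexpansive, so
\[
\|\by^{l+1}-\bu\|_2^2\le\|\by^l-\bu\|_2^2-2K^{-1/2}\langle\bg^l,\by^l-\bu\rangle+K^{-1}.
\]
Summing and using $\|\bu\|_2\le1$ gives $\frac1K\sum_l\langle\bg^l,\by^l-\bu\rangle\le K^{-1/2}\le\eta$. By convexity, $f(\bar\by(\bb))-f(\bx)\le\frac1K\sum_l\langle\bg^l,\by^l-\bx\rangle$. It remains to write $\by^l-\bx=(\by^l-\bu)+(\bu-\bx)$.
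\end{proof}

\begin{theorem}\label{thm:well}
BR1B processes at most $2/\tau$ anchors, makes at most $2(K+1)/\tau$ oracle calls, and returns a point of $\Omega$.
\end{theorem}

\begin{proof}
Since $\|\bar\bg(\bb)\|_2\le1$ and $\sum_{j\ge1}1/(j(j+1))=1$, an anchor passes on at most half of its score. The anchors with $t$ nonzero components thus have total score at most $2^{-t}$, and all scores sum to at most $2$. Each processed anchor has score at least $\tau$ and costs $K+1$ calls. The anchor $\bm0$ is processed, and all candidates are feasible by Lemma~\ref{lem:well}.
\end{proof}

\subsection{Global convergence}

Fix any $\bx\in\Omega$. It is used only in the analysis. Put
\[
S=\{i\mid|x_i|>\theta\},\qquad j_i=\lfloor|x_i|/\theta\rfloor,\qquad J_i=j_i(j_i+1)\quad(i\in S).
\]
For $T\subset S$, the vector $\bb^T=\sum_{i\in T}j_i\theta\be_i$ is an anchor. Our key lemma states that either the candidate of $\bb^T$ is nearly as good as $\bx$, or its averaged gradient is large on $S\setminus T$.

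\begin{lemma}\label{lem:key}
Suppose that $\bb^T$ is processed and that its candidate has value greater than $f(\bx)+\eps/2$. Then
\[
\Sigma_T:=\sum_{i\in S\setminus T}J_i^2\,\bar g_i(\bb^T)^2>1 .
\]
\end{lemma}

\begin{proof}
Write $\bb=\bb^T$. We construct a vector $\bu$ with the signs of $\bx$ whose $i$th term in~\eqref{eq:W} is at most $|x_i|^p$. Then $\bu\in W(\bb)$. We use the inequality $0\le1-v^{-q}\le q(v-1)$ for $v\ge1$.

For $i\notin S$, let $u_i=x_i$. The $i$th term is $\theta^{p-1}|x_i|\le|x_i|^p$.

For $i\in S\setminus T$, put $t=|x_i|/\theta\in[j_i,j_i+1)$ and $|u_i|=t^{-q}|x_i|$. The $i$th term equals $|x_i|^p$, and
\[
|x_i-u_i|=\theta t(1-t^{-q})\le q\theta\,t(t-1)\le q\theta J_i .
\]

For $i\in T$, put $t=|x_i|/b_i\ge1$ and $|u_i|=b_i\big(1+(t^p-1)/p\big)$. The $i$th term equals $b_i^pt^p=|x_i|^p$. Since $b_i(t-1)<\theta\le b_i$,
\[
|x_i-u_i|=b_i\int_1^t(1-v^{-q})\,dv\le\frac{qb_i(t-1)^2}{2}\le\frac{q\theta}2 .
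\]

Feasibility of $\bx$ gives $|S|\le\theta^{-p}$, and hence $q\theta\sqrt{|S|}\le\eta$. Applying the Cauchy--Schwarz inequality on $T$ and on $S\setminus T$, we obtain
\[
\langle\bar\bg(\bb),\bu-\bx\rangle\le\frac\eta2+\eta\sqrt{\Sigma_T}.
\]
By Lemmas~\ref{lem:well} and~\ref{lem:inner}, the candidate has value at most $f(\bx)+(\frac72+\sqrt{\Sigma_T})\eta$. If $\Sigma_T\le1$, this is at most $f(\bx)+\eps/2$.
\end{proof}

The lemma bounds a sum over coordinates, and no single term need be large. The next proof therefore follows all the anchors $\bb^T$ at once. This is where the addition of scores along different paths is used.

\begin{theorem}\label{thm:global}
Let $\bx\in\Omega$, and suppose that
\begin{equation}\label{eq:tau}
\frac1\tau\ \ge\prod_{i:\,|x_i|>\theta}\Big(\frac{2|x_i|}{\theta}\Big)^6 .
\end{equation}
Then the output of BR1B has value at most $f(\bx)+\eps/2$.
\end{theorem}

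\begin{proof}
Suppose not. Then $\Sigma_T>1$ whenever $\bb^T$ is processed. Let $s=|S|$ and $\omega(T)=\prod_{i\in T}2J_i^3$. Since $4J_i^3\le32j_i^6\le(2|x_i|/\theta)^6$, condition~\eqref{eq:tau} implies
\begin{equation}\label{eq:small}
2^s\,\tau\,\omega(S)\le1 .
\end{equation}
Using the final scores, define
\[
V_t=\sum_{T\subset S,\ |T|=t}\mu(\bb^T)\,\omega(T),\qquad\text{so that }V_0=1 .
\]
Let $|T|=t<s$. If $\bb^T$ is processed, then for each $i\in S\setminus T$ it adds $\mu(\bb^T)\bar g_i(\bb^T)^2/(2J_i)$ to the score of $\bb^{T\cup\{i\}}$. As $\omega(T\cup\{i\})=2J_i^3\omega(T)$, its total contribution to $V_{t+1}$ is
\[
\mu(\bb^T)\,\omega(T)\,\Sigma_T\ \ge\ \mu(\bb^T)\,\omega(T).
\]
If $\bb^T$ is not processed, then $\mu(\bb^T)\omega(T)<\tau\omega(S)$. Therefore
\[
V_{t+1}\ge V_t-\binom st\tau\,\omega(S).
\]
Summing over $t<s$ and using~\eqref{eq:small}, we find
\[
\mu(\bb^S)\,\omega(S)=V_s\ge1-(2^s-1)\tau\,\omega(S)\ge\tau\,\omega(S).
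\]
Thus $\bb^S$ is processed. But $\Sigma_S$ is an empty sum, which contradicts $\Sigma_S>1$.
\end{proof}

Theorem~\ref{thm:global} adapts to the instance. For example, if~\eqref{prob} has a minimizer with at most $s$ nonzero components, $s\ge1$, then $\eps^{-O(s)}$ calls suffice in every dimension. We now derive the worst-case bound.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\tau=e^{-\Lambda}$, where
\[
\Lambda=\sup_{s\in\mathbb N,\ 1\le s\le3k}\big(6s\ln(324Zs^{-\gamma})\big)_+ .
\]
For every $n$ and every $f\in\Fcal(G,L)$, BR1B returns an $\eps$-solution of~\eqref{prob} after at most
\[
(GR/\eps)^C\,e^{C\Phi}
\]
oracle calls. The number of arithmetic operations is at most $n\ln(2n)$ times this bound.
\end{theorem}

\begin{proof}
If $L<\infty$, apply Lemma~\ref{lem:sparse} with sparsity $\lceil2k\rceil\le3k$. Since $L(2k)^{-\gamma}\le\eps/2$, it gives $\bx\in\Omega$ with $|\Ical(\bx)|\le3k$ and $f(\bx)\le f^*+\eps/2$. If $L=\infty$, a minimizer has these properties. It suffices to verify~\eqref{eq:tau} for this $\bx$.

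Let $s=|S|\le3k$. There is nothing to prove if $s=0$. Otherwise $\theta<s^{-1/p}\le1$, so $\theta^{-(2-p)}=81Z$ by~\eqref{eq:param}. The inequality of arithmetic and geometric means gives $\prod_{i\in S}|x_i|^p\le s^{-s}$. Hence the product in~\eqref{eq:tau} is at most $(2s^{-1/p}/\theta)^{6s}$. The base exceeds $1$, so
\[
\frac{2s^{-1/p}}\theta\le\Big(\frac{2s^{-1/p}}\theta\Big)^{2-p}\le324Zs^{-\gamma}.
\]
This proves~\eqref{eq:tau}, and the output is an $\eps$-solution.

Next we bound $\Lambda$. If $324\le s\le3k$, then $s'=s/324$ lies in $[1,k]$, and $324Zs^{-\gamma}\le Z(s')^{-\gamma}$ because $\gamma>1$. So $s\ln(324Zs^{-\gamma})\le324\Phi$. If $s<324$, the same expression is at most $324\ln(324/\eps^2)$. Thus
\[
\Lambda\le1944\big(\Phi+\ln(324/\eps^2)\big).
\]
As $\eps\le\frac15$, Theorem~\ref{thm:well} gives the bound on oracle calls.

Each processed anchor requires $K$ projections and generates at most $n/\theta\le nK$ score updates. An anchor has at most $\theta^{-p}\le K$ nonzero components, and updates to the same anchor can be merged by sorting. Enlarging $C$ gives the bound on arithmetic operations.
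\end{proof}

For a twice continuously differentiable objective, the output can be used to start IR1B. That method preserves feasibility and does not increase $f$~\cite{wang}, so its cluster points are also $\eps$-solutions.

\section{Lower bounds}

We now show that the exponent $\Phi$ cannot be improved. The first two subsections are unconditional. They allow randomized methods, queries anywhere in $\mathbb R^n$, and any oracle whose answer depends only on $f$ in an arbitrarily small neighborhood of the query. The last subsection treats explicitly given least-squares problems.

\subsection{A family of hard objectives}

Let $s,\nu\ge1$ be integers. We work in $\mathbb R^{s\nu}$. In a larger dimension the functions below simply ignore the remaining coordinates. Split the coordinates into $s$ blocks of size $\nu$, and choose one coordinate in each block, uniformly and independently. Let $\bu$ equal $s^{-1/p}$ on the chosen coordinates and zero elsewhere. Then
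\[
\|\bu\|_p=1,\qquad a:=\|\bu\|_2=s^{-\gamma/2},\qquad \|\bu\|_1=a\sqrt s=a^\alpha .
\]
Define
\begin{align*}
h_0(\bx)&=\max_{\|\by\|_2\le a}\Big\{\langle\bx,\by\rangle-\tfrac12\|\by\|_2^2\Big\},\\
h_{\bu}(\bx)&=\max_{\|\by\|_2\le a}\Big\{\langle\bx,\by\rangle-\tfrac12\|\by\|_2^2-\big(\langle\bu,\by\rangle-\tfrac14a^2\big)_+\Big\}.
\end{align*}
Both are conjugates of $1$-strongly convex functions whose domain is the Euclidean ball of radius $a$. They are therefore convex, with $1$-Lipschitz gradients of norm at most $a$. Directly from the definitions,
\begin{equation}\label{eq:h}
h_0(\bx)\ge a\|\bx\|_2-\tfrac12a^2,\qquad h_{\bu}(\bu)\le\tfrac14a^2 .
\end{equation}
The maximizer in $h_0(\bx)$ is the projection $\pi(\bx)$ of $\bx$ onto that ball. We say that $\bx$ \emph{exposes} $\bu$ if $\langle\bu,\pi(\bx)\rangle\ge a^2/4$.

\begin{lemma}\label{lem:hide}
If $\bx$ does not expose $\bu$, then $h_{\bu}=h_0$ in a neighborhood of $\bx$. Each fixed $\bx$ exposes $\bu$ with probability at most $(2^{14}/\nu)^{s/64}$.
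\end{lemma}

\begin{proof}
We have $h_{\bu}\le h_0$ everywhere. If $\bx$ does not expose $\bu$, the choice $\by=\pi(\bx)$ gives equality. Such points form an open set because $\pi$ is continuous.

For the second claim we may assume $\nu\ge2^{14}$. Put $\bm v=\pi(\bx)/a$, so that $\|\bm v\|_2\le1$. Exposure means $\sum_{i\in\Ical(\bu)}v_i\ge\sqrt s/4$. Let $H=\{i\mid v_i>1/(8\sqrt s)\}$ and $X=|H\cap\Ical(\bu)|$. Then $|H|\le64s$ and
\[
\sum_{i\in\Ical(\bu)}v_i\le\frac{\sqrt s}8+\sqrt X ,
\]
so exposure implies $X\ge s/64$. The variable $X$ is a sum of independent indicators, with mean $|H|/\nu\le64s/\nu$. For $\lambda=\nu/2^{12}$ we get $\mathbb E\lambda^X\le e^{\lambda\mathbb EX}\le e^{s/64}$. Markov's inequality yields $\mathbb P(X\ge s/64)\le(e/\lambda)^{s/64}\le(2^{14}/\nu)^{s/64}$.
\end{proof}

We add a linear term that rewards mass, and set
\[
f_0(\bx)=\frac{5\eps}{a^2}\Big(h_0(\bx)-\frac{a\langle\be,\bx\rangle}{\alpha\sqrt s}\Big),\qquad
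f_{\bu}(\bx)=\frac{5\eps}{a^2}\Big(h_{\bu}(\bx)-\frac{a\langle\be,\bx\rangle}{\alpha\sqrt s}\Big).
\]

\begin{lemma}\label{lem:gap}
We have $f_0(\bx)\ge f_{\bu}(\bu)+\frac54\eps$ for all $\bx\in\Omega$. Moreover, $f_0$ and $f_{\bu}$ belong to $\Fcal(1,L)$ if
\begin{equation}\label{eq:adm}
5\eps s^\gamma\le L\qquad\text{and}\qquad 100\,\nu\le Zs^{-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bx\in\Omega$ and $t=\|\bx\|_2/a$. By H\"older's inequality,
\[
\langle\be,\bx\rangle\le\|\bx\|_1\le(\|\bx\|_p^p)^{\frac1{2-p}}(\|\bx\|_2^2)^{\frac q{2-p}}\le\|\bx\|_2^\alpha=a\sqrt s\,t^\alpha .
\]
Using~\eqref{eq:h} and $t^\alpha\le1+\alpha(t-1)$, we obtain
\[
f_0(\bx)\ge5\eps\Big(t-\frac12-\frac{t^\alpha}\alpha\Big)\ge5\eps\Big(\frac12-\frac1\alpha\Big),
\qquad f_{\bu}(\bu)\le5\eps\Big(\frac14-\frac1\alpha\Big).
\]
This proves the first claim. The gradients of both functions have Lipschitz constant at most $5\eps/a^2=5\eps s^\gamma$. Their norms are at most
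\[
\frac{5\eps}a\Big(1+\frac{\sqrt\nu}\alpha\Big)\le\frac{10\eps\sqrt\nu}{qa}=\Big(\frac{100\,\nu}{Zs^{-\gamma}}\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Optimality of the method}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge(GR/\eps)^2$. Suppose that for every $f\in\Fcal(G,L)$ a randomized method makes at most $N$ oracle calls and returns an $\eps$-solution of~\eqref{prob} with probability at least $\frac12$. Then
\[
N+1\ge\tfrac14e^{c\Phi}.
\]
\end{theorem}

\begin{proof}
Let $s,\nu$ satisfy~\eqref{eq:adm}. Then $s\nu\le Zs^{1-\gamma}\le\eps^{-2}\le n$, so the construction fits in $\mathbb R^n$. Fix the random choices of the method and run it on $f_0$. Its queries and its output are at most $N+1$ points that do not depend on $\bu$. If none of them exposes $\bu$, then by Lemma~\ref{lem:hide} the run on $f_{\bu}$ is identical, and $f_{\bu}=f_0$ at the output. By Lemma~\ref{lem:gap}, the output is then not an $\eps$-solution for $f_{\bu}$. Averaging over $\bu$ and the random choices, a union bound gives
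\begin{equation}\label{eq:N}
N+1\ge\tfrac12\big(\nu/2^{14}\big)^{s/64}.
\end{equation}

It remains to choose $s$ and $\nu$. We may assume $\Phi>0$. Let $s_*$ attain the supremum in~\eqref{eq:Phi}, and put $Y=Zs_*^{-\gamma}>1$ and $C_0=200\cdot2^{14}$.

Case (i): $s_*\ge C_0$. Take $s=\lfloor s_*/C_0\rfloor\ge s_*/(2C_0)$ and $\nu=\lfloor Zs^{-\gamma}/100\rfloor$. Since $\gamma>1$, we have $s^\gamma\le k^\gamma/C_0=L/(C_0\eps)$ and $Zs^{-\gamma}\ge C_0Y$. Hence~\eqref{eq:adm} holds and $\nu\ge2^{14}Y$. By~\eqref{eq:N},
\[
N+1\ge\tfrac12Y^{s/64}\ge\tfrac12e^{\Phi/(128C_0)}.
\]

Case (ii): $s_*<C_0$. Then $\Phi\le C_0\ln Z$. If $Z\ge100$, take $s=1$ and $\nu=\lfloor Z/100\rfloor\ge Z/200$. Condition~\eqref{eq:adm} holds because $5\eps\le L$, and~\eqref{eq:N} gives $N+1\ge\frac12(Z/C_0)^{1/64}$. This inequality is trivial if $Z<100$. As $C_0^{1/64}<2$, we conclude that $N+1\ge\frac14e^{\Phi/(64C_0)}$.
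\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that for $n\ge(GR/\eps)^2$ the oracle complexity of~\eqref{prob} is $e^{\Theta(\Phi)}$, up to a factor polynomial in $GR/\eps$. With Lemma~\ref{lem:Phi}, this gives the formulas in the abstract and the introduction.

They also describe the dependence on $p$. Let $R=G=L=1$ and $\eps\to0$. For $p\le\frac12$, the quantity $\Psi$ has order $k\ln(1/\eps)$. For $p>\frac12$ and $q\ge\sqrt\eps$, it is at least $\eps^{-1/3}\ln2$. For $q\le\sqrt\eps$, we have $k=\eps^{\alpha-1}=\Theta(1/\eps)$, and $\Psi$ has order $q^2/\eps^2$. Hence a number of calls polynomial in $1/\eps$ suffices in all dimensions exactly when
\[
p=O\big(1/\ln(1/\eps)\big)\qquad\text{or}\qquad1-p=O\big(\eps\sqrt{\ln(1/\eps)}\big).
\]

The same construction shows that convexity of $f$ is needed for a bound independent of $n$.

\begin{proposition}\label{prop:nonconvex}
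Let $L<\infty$, $G\ge LR$ and $\eps\le LR^2/10$, and drop convexity from the definition of $\Fcal(G,L)$. As $n\to\infty$ with the other parameters fixed, the number of calls needed to find an $\eps$-solution is $n^{\Theta(k)}$, with absolute constants in the exponent.
\end{proposition}

\begin{proof}
Let $\bar s=\lceil2k\rceil$. Take the $\bar s$-sparse point of Lemma~\ref{lem:sparse}, and round its components toward zero to multiples of $\eps/(2\sqrt{\bar s})$. The result is an $\eps$-solution, and $\Omega$ contains only $O(n^{\bar s})$ points of this form.

For the lower bound, let $s=\lfloor(L/(10\eps))^{1/\gamma}\rfloor\ge k/20$, $\nu=\lfloor n/s\rfloor$ and $f=5\eps a^{-2}(h_{\bu}-h_0)$. Its gradient has Lipschitz constant at most $10\eps s^\gamma\le L$ and norm at most $La\le1$. By~\eqref{eq:h}, $f(\bu)\le-\frac54\eps$, while $f$ vanishes near every point that does not expose $\bu$. Comparing with the run on the zero function gives~\eqref{eq:N} again.
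\end{proof}

\subsection{$\ell_p$-constrained least squares}

An oracle bound does not restrict a method that can read the data. For such methods we use Gap-ETH~\cite{dinur,manurangsi}. It asserts that there are constants $\zeta,c_0>0$ such that no algorithm running in time $O(2^{c_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment falsifies at least $\zeta m$ clauses. By the linear-size reduction of~\cite{papadimitriou}, after changing the constants we may assume that each variable occurs in at most $D_0$ clauses, with $D_0$ constant.

\begin{theorem}\label{thm:ls}
Fix a rational $p\in(0,1)$. Given $\bm A$, $\bm d$, $r$, a bound $G\ge\|\bm A\|_2$ and $\delta\in(0,\frac15]$, consider the task of finding $\bx\in\Omega$ with
\[
\|\bm A\bx-\bm d\|_2\le\min_{\bz\in\Omega}\|\bm A\bz-\bm d\|_2+\delta GR .
\]
\begin{enumerate}
\item[(a)] BR1B solves it with $2^{O(\delta^{-2p/(2-p)})}$ products with $\bm A$ and $\bm A^T$, and $n\ln(2n)\,2^{O(\delta^{-2p/(2-p)})}$ further arithmetic operations.
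\item[(b)] Under Gap-ETH, no algorithm solves it on rational data in time $2^{o(\delta^{-2p/(2-p)})}$ times a polynomial in the input length. This holds even if all singular values of $\bm A$ lie in $[1,\sqrt2]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The objective belongs to $\Fcal(G,\infty)$. Apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:Phi}(a) with $\eps=\delta GR$.

(b) Take a formula as above, and add two new Boolean variables for each clause. Let $s\in[2m,5m]$ be the total number of variables. Use $n=2s$ coordinates, one for each literal. For each variable, require that its two literals sum to $1$. For each clause, require that its literals and its two new variables sum to $3$. This is an integer system $\bm M\bz=\bm c$ with bounded row and column sums, so $\|\bm M\|_2\le\beta$ for a constant integer $\beta$.

If the formula is satisfiable, the system has a solution in $\{0,1\}^n$ with exactly $s$ ones. In the other case, let $\bz\in\{0,1\}^n$ and read an assignment from its positive literals. Each falsified clause either has its own equation violated or contains a variable whose equation is violated. Hence
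\begin{equation}\label{eq:no}
\|\bm M\bz-\bm c\|_2^2\ge\zeta m/D_0\qquad\text{for all }\bz\in\{0,1\}^n .
\end{equation}

Let $\psi(t)=\frac12t^2-t/\alpha+|t|^p/(2q)$, so that $\psi(0)=\psi(1)=0$. For $t<0$ we have $\psi(t)\ge t^2/2$. For $t>0$,
\[
\psi(t)=\frac t2\Big(t-1+\frac{t^{-q}-1}q\Big)\ge\frac t2(t-1-\ln t)\ge\frac14\min\{1,t\}(t-1)^2,
\]
where the last step uses $t-1-\ln t=\int_1^t\frac{w-1}{w}\,dw$. Considering $t\le\frac12$ and $t\ge\frac12$ separately, we obtain
\begin{equation}\label{eq:psi}
\psi(t)\ge\tfrac18\operatorname{dist}(t,\{0,1\})^2\qquad(t\in\mathbb R).
\end{equation}
Now set
\[
\bm A=\begin{pmatrix}\bm I\\ \bm M/\beta\end{pmatrix},\qquad
\bm d=\begin{pmatrix}\be/\alpha\\ \bm c/\beta\end{pmatrix},\qquad r=s,\qquad G=2,
\]
and $v=s(\alpha^{-2}-(2q)^{-1})>0$. The singular values of $\bm A$ lie in $[1,\sqrt2]$, and
\[
\tfrac12\|\bm A\bx-\bm d\|_2^2=v+\sum_i\psi(x_i)+\frac{\|\bm M\bx-\bm c\|_2^2}{2\beta^2}+\frac{s-\|\bx\|_p^p}{2q}.
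\]
For a satisfiable formula, the minimum over $\Omega$ is therefore $v$. In the other case, let $\bx\in\Omega$ and let $\bz$ be a nearest point of $\{0,1\}^n$. By~\eqref{eq:psi} and~\eqref{eq:no},
\begin{align*}
\tfrac12\|\bm A\bx-\bm d\|_2^2-v&\ge\frac18\Big(\|\bx-\bz\|_2^2+\frac{\|\bm M\bx-\bm c\|_2^2}{\beta^2}\Big)\\
&\ge\frac{\|\bm M\bz-\bm c\|_2^2}{16\beta^2}\ge c_1s
\end{align*}
for a rational constant $c_1>0$.

The optimal residual norms in the two cases thus differ by at least $\sqrt{2v+2c_1s}-\sqrt{2v}=c_2\sqrt s$, with $c_2>0$ constant. Since $R=s^{1/p}$, there is a rational $\delta=\Theta(s^{-\gamma/2})$ with $\delta GR<c_2\sqrt s$. Comparing $\frac12\|\bm A\bx-\bm d\|_2^2$ at the output with $v+c_1s$ then distinguishes the two cases. As $\delta^{-2p/(2-p)}=\Theta(s)=\Theta(m)$, an algorithm as in (b) would do so in time $2^{o(m)}$, contradicting Gap-ETH.
\end{proof}

\section{Conclusions}

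We determined the high-dimensional oracle complexity of global convex minimization over the nonconvex $\ell_p$ ball, up to an absolute constant in the exponent and a polynomial factor. The complexity does not depend on the dimension, and a method built from weighted $\ell_1$-ball projections attains it for every $p$. The results are worst-case statements. We have not optimized the constants or tested the method numerically.

One gap remains for explicitly given problems. If the accuracy in least squares is measured by the squared residual, the instances of Theorem~\ref{thm:ls} have $G=O(LR)$ and $k=\Theta(s)$, so they exclude time $2^{o(k)}$. For fixed $p$, BR1B uses $2^{O(k\ln k)}$ calls in this regime. Theorem~\ref{thm:lower} shows that the logarithm is necessary for general smooth convex objectives, but we do not know whether it is necessary for quadratics.

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:Phi}: Evaluating the exponent}\label{app}

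\begin{proof}
(a) On $s>0$, the function $s\ln(Zs^{-\gamma})$ is maximized at $s=Z^{1/\gamma}/e$, where it equals $\gamma Z^{1/\gamma}/e$.

(b) Put $D=Zk^{-\gamma}=q^2G^2/(L\eps)$. Then $\Psi=k\ln(1+D)$ and
\[
\Phi=\max_{1\le s\le k}\big(s\ln(D(k/s)^\gamma)\big)_+ .
\]
The assumption $G\ge LR$ gives $D\ge q^2k^\gamma\ge q^2$.

We first prove the upper bound. If $p\le\frac12$, then $k^\gamma\le4D$, so $Z\le4D^2\le(1+D)^4$ and $\Phi\le4\Psi$. Now let $p>\frac12$, so that $\gamma<3$. If $D\ge1$, the inequality $s\ln(k/s)\le k/e$ gives
\[
\Phi\le k\ln D+3k/e\le3\Psi .
\]
If $D<1$, then $D^{-\alpha}\le q^{-4q}\le e^{4/e}$ and $D\ln2\le\ln(1+D)$. By (a),
\[
\Phi\le\frac\gamma e\,kD^{1-\alpha}\le\frac{3e^{4/e}}{e\ln2}\,\Psi\le8\Psi .
\]

For the lower bound, let $s=k\min\{1,D\}/e$. Then $D(k/s)^\gamma\ge e\max\{1,D\}$. If $s\ge1$, it follows that
\[
\Phi\ge\frac ke\min\{1,D\}\ln\big(e\max\{1,D\}\big)\ge\frac\Psi e .
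\]
If $s<1$ and $D\le1$, then $\Psi\le kD<e$. If $s<1$ and $D>1$, then $k<e$ and $\Psi\le k\ln D+k\ln2\le\Phi+e$. In each case $\Phi\ge\Psi/e-1$.
\end{proof}

\end{document}
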